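# Synchronization of orthogonal matrices over directed graphs without accumulation of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a directed graph know their orthogonal frames at time zero. Afterwards they measure only relative transformations, with independent isotropic noise in every round. We ask on which graphs the error can remain proportional to the noise variance forever. For connected, balanced, vertex-transitive graphs of finite degree and matrices of size at least two, this is possible if and only if the volume growth is superlinear. It is then achieved by linear averaging with static weights and one matrix per agent. The decisive case is that of two-dimensional networks, where all symmetric and all periodic weights fail. We construct asymmetric aperiodic weights that succeed on every balanced doubly periodic graph. On its tori of dyadic side they are, under Langevin noise, optimal up to a constant among all estimators. A second algorithm, with $O(\log k)$ matrices per agent in round $k$, succeeds on bounded-degree acyclic graphs whose in-degrees do not exceed their out-degrees and whose isoperimetric profile is at least of order $\log^{13}$.

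## 1 Introduction

This paper studies whether a large network can keep a common reference frame when every measurement is noisy. Thunberg, Bernard and Gonçalves [1] proposed a linear algorithm for synchronizing orthogonal matrices over directed graphs (their Algorithm 2). They proved convergence for consistent data and stability for inconsistent data, and they examined its accuracy under noise by simulation. We consider that accuracy when the frames move and are measured anew in each round. Equivalently, the frames are static and the measurement graph is a hierarchy of unbounded depth. In both readings, as in attitude tracking or layered camera networks, the question is whether the noise accumulates.

For additive noise the issue is known as network coherence. Bamieh et al. [2] showed that spatially invariant local feedback gives a variance growing like $\log n$ in two dimensions. Tegling et al. [3] studied the same limitation for dynamic feedback. Asymmetric, spatially varying gains are known to slow the growth in platoons [4]. Variance bounds in terms of effective resistance appear in [5] and, for rotations, in [6].

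Abbe et al. [7] proved that synchronization at small constant noise is possible on $\mathbb Z^3$ and, for $SO(2)$, impossible on $\mathbb Z^2$; see also [8]. Their estimator is centralized. It averages over the unpredictable paths of [9] (see also [10]), which have long memory. Homogeneous one-way rules on grids are studied in [11,12] for Boolean and Gaussian signals.

The contributions are as follows. Here $\nu$ is the noise variance, and all graphs are connected with bounded degrees.

- On every balanced doubly periodic graph, the algorithm of [1] with explicit static weights has error $O(\nu)$ at all nodes and all times (Proposition 8). Thus the two-dimensional limitation is not a consequence of locality. In particular, a half-space of $\mathbb Z^3$ with anchored boundary is synchronized in one pass, each node averaging three matrices.
- On every balanced vertex-transitive graph, either this algorithm with suitable static weights has error $O(\nu)$ forever, or every estimator degrades to a random guess under Langevin noise (Proposition 9).
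- On acyclic graphs with in-degrees at most out-degrees, a polylogarithmic isoperimetric inequality suffices for error $O(\nu)$, given $O(\log k)$ matrices per agent (Proposition 14).

The first two items are the main results.

Several ideas come from elsewhere. The upper bound in Proposition 5 is the second-moment argument for directed polymers [13], used for synchronization in [7]. Lemma 6 is a Mermin–Wagner argument, as in [7]. Our weights imitate a rough shear flow. Shear causes superdiffusion [14] and enhanced dissipation [15,16], and we adapt the resolvent method of Wei [15] to periodic graphs. Planar order under an unbounded linear shear was reported in the physics literature [17]. Our second algorithm realizes the multiscale random speed of [9,10] with few registers.

Section 2 contains preliminaries and Section 3 states the problem. Section 4 gives general error bounds. Section 5 treats periodic and transitive graphs (Algorithm 1), and Section 6 treats acyclic graphs (Algorithm 2). Section 7 concludes.

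## 2 Preliminaries

### 2.1 Directed graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $2\le n\le\infty$ nodes and in- and out-degrees at most $\Delta$. It is always assumed connected when directions are ignored, and distances also ignore directions. Node $i$ receives information from $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. The set $\partial S$ consists of the edges with exactly one endpoint in $S$.

Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $\mathcal G$. In lower bounds they may also depend on the matrix size $d$. They never depend on the time, the noise level or the side of a torus.

**Definition 1** *(balanced, acyclic, vertex-transitive).* The graph is balanced if each node has equal in- and out-degree. It is acyclic if it has no directed cycle. It is vertex-transitive if its automorphisms act transitively on $\mathcal V$.

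**Definition 2** *(doubly periodic graph, torus).* The graph is doubly periodic if $\mathbb Z^2$ acts on it freely by automorphisms, with a finite number $N$ of node orbits. Its tori are the quotients by $(M\mathbb Z)^2$, where $M\ge4$ is a power of two large enough that no loops or multiple edges arise. A torus has $n=NM^2$ nodes.

**Lemma 3.** *A vertex-transitive graph satisfies exactly one of the following.*

1. *Balls of radius $r\geq1$ have at most $Cr$ nodes.*
2. *Balls have $\asymp r^2$ nodes, and the graph is doubly periodic.*
3. *Balls have at least $cr^3$ nodes, and $|\partial S|\ge c|S|^{2/3}$ for all finite $S$.*

*Proof:* The growth trichotomy (Gromov, Trofimov) and the isoperimetric inequality are in [18, Section 5]. By [19], a graph of quadratic growth with finitely many automorphism orbits admits an action of $\mathbb Z^2$ with finitely many orbits. Apply this after encoding each edge direction by a small asymmetric gadget. The action is free, since a nontrivial stabilizer would force at most linear growth. ∎

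### 2.2 Weight matrices

A *weight matrix* is a stochastic matrix $P$ with $P_{ij}=0$ unless $j\in\mathcal N_i\cup\{i\}$. We write $p_t$ for row $i$ of $P^t$, the law after $t$ steps of the walk started at $i$. For positive numbers $m_i$, let $\|f\|_m^2=\sum_i m_i|f_i|^2$. The following is Nash's classical argument.

**Lemma 4.** *Suppose $P_{ii}\ge\frac12$, $P_{ij}\ge c$ on $\mathcal E$, and $mP=m$ with $c\le m_i\le C$. Then*
$$\|f\|_m^2-\|Pf\|_m^2\ge c\sum_{(i,j)\in\mathcal E}|f_i-f_j|^2.\tag{1}$$
*If also $|\partial S|\ge c|S|^{1-1/D}$ for all finite nonempty $S\ne\mathcal V$, then $\|p_t\|^2\le C((t+1)^{-D/2}+1/n)$. The case $D=1$ always applies.*

*Proof:* The left side of (1) equals $\sum_i m_i\sum_{j<j'}P_{ij}P_{ij'}|f_j-f_{j'}|^2$. Keeping the pairs that contain $i$ gives (1). The same holds for the adjoint $P^*_{ij}=m_jP_{ji}/m_i$.

Put $q_t=p_t/m$ and $u_t=\|q_t\|_m^2$, so that $q_{t+1}=P^*q_t$. The function $f=(q_t-u_t/4)_+$ has $\|f\|_m^2\ge u_t/2$ and is supported on at most $C/u_t$ nodes. If $u_t>C/n$, Cheeger's inequality on this support gives $\sum_{\mathcal E}|f_i-f_j|^2\ge cu_t^{1+2/D}$. The differences of $q_t$ dominate those of $f$, so $u_{t+1}\le u_t-cu_t^{1+2/D}$. The bound follows. ∎

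## 3 Problem formulation

A *measurement graph* is an acyclic directed graph with finite out-degrees in which every node has finite depth. The depth of a node is the length of the longest directed path from it. Node $u$ has a frame $R_u\in O(d)$. The nodes of depth zero, the *anchors*, know their frames. Each edge $e=(u,w)$ carries a measurement
$$R_e=R_u^TN_eR_w,$$
where $N_e$ is noise. The error of an estimator $\hat R_u\in O(d)$ is
$$\operatorname{err}_u=\sup\ \tfrac1d\,\mathbb E\|\hat R_u-R_u\|_F^2,$$
the supremum being over all frames. It is at most $4$, and it equals $2$ for a uniformly random guess.

Our main example is the *layered graph* of $\mathcal G$. Its nodes are $(i,k)$ with $k\ge0$, and $(i,k)$ has an edge to $(j,k-1)$ for each $j\in\mathcal N_i\cup\{i\}$. Thus the frames $R_i(k)$ move arbitrarily, and in round $k$ agent $i$ obtains
$$R_{ij}(k)=R_i(k)^TN_{ij}(k)R_j(k-1).$$
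The matrix $R_{ii}(k)$ is its noisy odometry. We write $\operatorname{err}_i(k)$ for the error at $(i,k)$. The problem is to decide when a distributed method achieves
$$\sup_{i,k}\operatorname{err}_i(k)\le C\nu.\tag{P}$$

Table 1 defines $\nu$ and lists the conditions used below. Each result uses only some of them.

| | Condition |
|---|---|
| (C1) | The $N_e\in O(d)$ are independent, and $\mathbb EN_e=\rho I$ with $0<\rho\le1$. We put $\nu=\rho^{-2}-1$. |
| (C2) | $d\ge2$, and the $N_e$ are independent with Langevin density proportional to $e^{\beta\operatorname{tr}N_e}$ on $SO(d)$, where $\beta\ge1$. |
| (C3) | $\mathcal G$ is balanced and doubly periodic. |
| (C4) | $\mathcal G$ is balanced and vertex-transitive. |
| (C5) | $\mathcal G$ is acyclic, and each node has in-degree at most its out-degree. |
| (C6) | $\lvert\partial S\rvert\ge c\log^{13}(\lvert S\rvert+1)$ for all finite $S$. |

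*Table 1: Conditions.*

Condition (C1) permits a constant fraction of uniformly random outliers. Condition (C2) is the model in which least squares is maximum likelihood, and it implies (C1). By Laplace's method, $\sqrt\beta(N_e-I)$ tends to a Gaussian skew-symmetric matrix as $\beta\to\infty$, with convergence of moments. Hence, under (C2),
$$\nu\asymp1/\beta,\qquad \mathbb E|(N_e)_{12}-(N_e)_{21}|\ge c\sqrt\nu.\tag{2}$$

## 4 General error bounds

### 4.1 Linear protocols

In a *linear protocol* every node of a measurement graph holds finitely many matrices, called registers. At an anchor $u$ they equal $R_u^T$. At any other node $u$, each register is a deterministic convex combination of matrices $\rho^{-1}R_ex'$, where $e=(u,w)$ and $x'$ is a register at $w$. A register $x$ gives the estimate $\hat R_u^T=\Pr(x)$, a nearest orthogonal matrix to $x$. On layered graphs the factor $\rho^{-1}$ only rescales each layer, so it can be omitted.

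Read as transition probabilities, the coefficients define a random walk from $x$ to the anchors. Let $\theta_x(e)$ be the probability that this walk uses $e$. Define the *collision numbers*
$$K_x=\sum_e\theta_x(e)^2,\qquad K=\sup_xK_x.$$

**Proposition 5.** *Consider a linear protocol on any measurement graph.*

1. *Under (C1), every register has error at most $8\nu K$.*
2. *Under (C2), the supremum of the errors over all registers is at least $c\min\{1,\nu K\}$, where $c$ depends only on $d$.*

*Proof:* **Part 1.** For a register $x$ at $u$, put $X_x=R_ux$. Let $\xi_e=N_e/\rho-I$, so that $\mathbb E\xi_e=0$ and $\mathbb E\xi_e^T\xi_e=\nu I$. Unrolling the recursion gives
$$X_x-I=\sum_e\theta_x(e)\,\xi_eY_e,\tag{3}$$
where $Y_e$ is a convex combination of the $X_{x'}$ at the head of $e$. Ordered by the depth of the tail of $e$, the terms are martingale differences. Thus $\mathbb EX_x=I$, and $v_x=\frac1d\mathbb E\|X_x-I\|_F^2$ satisfies
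$$v_x\le\nu K_x\,(1+\sup v_{x'}),\tag{4}$$
where $x'$ ranges over the registers of smaller depth.

If $\nu K\le\frac12$, induction gives $v_x\le2\nu K$, and we use $\|\Pr(X)-I\|_F\le2\|X-I\|_F$. If $\nu K>\frac12$, the claim is trivial.

**Part 2.** Let $K_0=\min\{K/2,c_0/\nu\}$ for a small constant $c_0\le\frac12$. Choose $x$ of least depth with $K_x\ge K_0$. By Part 1, all registers of smaller depth have $v_{x'}\le2c_0$.

Write (3) as $\Xi_1+\Xi_2$ with $\Xi_1=\sum_e\theta_x(e)\xi_e$. Orthogonality gives $\mathbb E\|\Xi_2\|_F^2\le2dc_0\nu K_x$. Let $\omega(A)=(A_{12}-A_{21})/2$. The variables $\omega(\xi_e)$ are independent and symmetric, so Khintchine's inequality, Jensen's inequality and (2) give $\mathbb E|\omega(\Xi_1)|\ge c_1\sqrt{\nu K_x}$. For small $c_0$, therefore,
$$\mathbb E|\omega(X_x)|\ge\tfrac12c_1\sqrt{\nu K_x}.$$

Write $X_x=QS$ with $Q=\Pr(X_x)$ and $S$ symmetric. Then $|\omega(X_x)|=|\omega((Q-I)S)|\le\|Q-I\|_F\|X_x\|_F$. By Cauchy–Schwarz and (4),
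$$\mathbb E\|Q-I\|_F^2\ge\frac{c_1^2\,\nu K_x}{4d(1+2\nu K_x)}\ge c\min\{1,\nu K\}.\qquad∎$$

### 4.2 Arbitrary estimators

**Lemma 6.** *Suppose (C2) holds. Let $h$ be a finitely supported function on a measurement graph that vanishes at the anchors and has $h(u)=1$. Put $H=\sum_{(w,w')}(h(w)-h(w'))^2$, summed over the edges. Every estimator, even one that uses all measurements and anchor frames, satisfies*
$$\operatorname{err}_u\ge c\min\{1,1/(\beta H)\}\qquad\text{and}\qquad\operatorname{err}_u\ge2-\pi\sqrt{2\beta H}.$$

*Proof:* Let $Q(\alpha)$ be the rotation by $\alpha$ in a coordinate plane, and put $Q_w=Q(\alpha h(w))$. Replacing each $R_w$ by $Q_wR_w$ has the same effect on the data as replacing $N_{(w,w')}$ by $Q_w^TN_{(w,w')}Q_{w'}$. The Kullback–Leibler divergence between the two noise laws is
$$\sum_{(w,w')}\beta\rho\operatorname{tr}(I-Q_wQ_{w'}^T)\le\beta\alpha^2H.$$
Their total variation distance is thus at most $\tau=\alpha\sqrt{\beta H/2}$. The first bound is Le Cam's two-point inequality with $\alpha=\min\{\pi,(\beta H)^{-1/2}\}$.

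For the second bound take $\alpha=\pi$, and give the frames on the support of $h$ independent Haar distributions. Let $A=\mathbb ER_u\hat R_u^T$, and let $A'$ be the same expectation under the modified noise. Invariance of the Haar measure gives $A=Q(\pi)A'$, and we have $|A_{aa}-A'_{aa}|\le2\tau$. Choosing a plane that contains coordinate $a$ yields $|A_{aa}|\le\tau$. Finally, $\operatorname{err}_u\ge2-\frac2d\operatorname{tr}A$. ∎

## 5 Periodic and transitive graphs

### 5.1 The algorithm

---
**Algorithm 1** Averaging with static weights

**Inputs:** a graph $\mathcal G$, a weight matrix $P$, and the measurements $R_{ij}(k)$.

**Outputs:** $\hat R_i(k)$ for $i\in\mathcal V$ and $k\ge1$.

**Initialization:** $\tilde R_i(0)=R_i(0)^T$.

**Iteration $k\ge1$:**
$$\tilde R_i(k)=\sum_{j\in\mathcal N_i\cup\{i\}}P_{ij}R_{ij}(k)\tilde R_j(k-1),\qquad\hat R_i(k)^T=\Pr(\tilde R_i(k)).$$

---

With $R_{ii}=I$ and constant $R_{ij}$, this is the iteration of Algorithm 2 in [1]. Its collision number at $(i,k)$ is $\sum_{t<k}\sum_{j,j'}p_t(j)^2P_{jj'}^2$. Hence
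$$\frac1{\Delta+1}\sum_{t<k}\|p_t\|^2\le K_{(i,k)}\le\sum_{t<k}\|p_t\|^2.\tag{5}$$

What is new is the choice of $P$ under (C3). It is made in two steps.

*A drift.* The finite multigraph $\mathcal G/\mathbb Z^2$ is connected and balanced, hence strongly connected. Its directed cycles therefore span its cycle space. Once orbit representatives are fixed, each of its edges has a displacement in $\mathbb Z^2$. Since $\mathcal G$ is connected, some directed cycle has nonzero total displacement.

If the sum of all edge displacements is nonzero, put $a_e=1$ for all $e$. Otherwise put $a_e=2$ on that cycle and $a_e=1$ elsewhere. These weights are balanced. In a suitable basis of $\mathbb Z^2$, the weighted sum of the displacements is $(v,0)$ with $v\ne0$. Write the nodes in this basis as $(z,y,\alpha)$, where $\alpha\in\{1,\dots,N\}$ labels the orbit.

*A step size that varies across the drift.* Let $b_j(y)=\lfloor y/2^j\rfloor\bmod2$ be the $j$-th binary digit of $y$. Let $L$ be the graph Laplacian with weights $a_e$. Put
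$$m(y)=4\Delta+\sum_{j\ge0}2^{-j/2}b_j(y),\qquad P=I-\operatorname{diag}(m)^{-1}L.\tag{6}$$
On a torus, take $0\le y<M$. The rows and columns of $L$ sum to zero, so $P$ and $m$ satisfy the hypotheses of Lemma 4.

For example, let agent $(x_1,x_2)\in\mathbb Z^2$ listen only to its western and southern neighbors. Then $a_e=1$, and its step size is $1/m(x_1-x_2)$. The layered graph of this example is a half-space of the oriented cubic lattice.

Informally, information drifts along the lines of constant $y$, at speeds that differ on every scale. The analysis shows that this separates two walks faster than diffusion does, from every starting point.

### 5.2 Analysis

#### 5.2.1 Some properties of $P_\kappa$

Call the quotient of $\mathcal G$, or of a torus, by the translations in $z$ the *cylinder*. It is a connected multigraph with nodes $x=(y,\alpha)$. Let $\delta_e$ be the $z$-displacement of its edge $e$. The Fourier transform in $z$ turns $P$ into the operators
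$$(P_\kappa f)(x)=f(x)-\frac1{m(y)}\sum_{e=(x,x')}a_e\big(f(x)-e^{\mathrm i\kappa\delta_e}f(x')\big),\qquad|\kappa|\le\pi.$$
On a torus, $\kappa$ is a multiple of $2\pi/M$.

**Lemma 7.** *There is $c_0>0$ such that, for all $\kappa\ne0$, we have $\|P_\kappa\|_m<1$ and*
$$\|(\zeta-P_\kappa)f\|_m\ge c_0|\kappa|^{3/2}\|f\|_m\qquad\text{whenever }|\zeta|=1.$$
*The same holds for the transforms $P^*_\kappa$ of $P^*$.*

*Proof:* The matrix $P^*$ is (6) for the reversed graph, so it suffices to treat $P$. The constants below do not depend on $c_0$, which is taken small.

**Part 1: approximate eigenvectors vary slowly.** The computation behind (1) gives
$$\|f\|_m^2-\|P_\kappa f\|_m^2\ge c\sum_e|f(x)-e^{\mathrm i\kappa\delta_e}f(x')|^2\ge c'\kappa^2\|f\|_m^2.\tag{7}$$
For the second inequality, join $(z,y,\alpha)$ to $(z+1,y,\alpha)$ by periodically chosen undirected paths, and sum the increments of $e^{\mathrm i\kappa z}f(y,\alpha)$ along them. In particular, $\|P_\kappa\|_m<1$.

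Suppose, for a contradiction, that $\|f\|_m=1$ and $\|(\zeta-P_\kappa)f\|_m\le\eta:=c_0|\kappa|^{3/2}$. Then the left side of (7) is at most $2\eta$. Consequently
$$\kappa^2=O(\eta),\qquad\sum_e|f(x)-f(x')|^2=O(\eta).\tag{8}$$
Put $F(y)=f(y,1)$. Summing over all $y$, and over all $x$ within any fixed distance of $(y,1)$, we obtain
$$\sum|f(x)-F(y)|^2=O(\eta),\qquad\sum\big||f(x)|^2-|F(y)|^2\big|=O(\sqrt\eta).\tag{9}$$
In particular, $\sum_y|F(y)|^2\asymp1$.

**Part 2: a local balance equation.** Let $\chi(y)$ be real, with $|\chi|\le1$ and $|\chi(y+1)-\chi(y)|\le1/\ell$. Let $s=\operatorname{Im}\zeta$. The imaginary part of $\sum_xm\chi\bar f\,(\zeta-P_\kappa)f$ gives
$$s\sum_x\chi m|f|^2=\sum_{e=(x,x')}a_e\chi(x)\operatorname{Im}\big(e^{\mathrm i\kappa\delta_e}\bar f(x)f(x')\big)+O(\eta).$$
By (8), each imaginary part on the right may be replaced by
$$J_e=\operatorname{Im}\big(\bar f(x)f(x')\big)+\kappa\delta_e|f(x)|^2,$$
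at a total cost $O(\kappa^2+|\kappa|\sqrt\eta)=O(\eta)$. Also by (8), $\sum_e|J_e|=O(\sqrt\eta)$.

The multigraph $\mathcal G/\mathbb Z^2$, with each edge taken $a_e$ times, has an Euler circuit. Let $\mathcal C_y$ be its lift to the cylinder starting at $(y,1)$. The total displacement is $(v,0)$, so $\mathcal C_y$ is a closed walk and $\sum_{\mathcal C_y}\delta_e=v$. Together these walks cover each edge $e$ exactly $a_e$ times. Therefore
$$\sum_ea_e\chi(x)J_e=\sum_y\chi(y)\sum_{e\in\mathcal C_y}J_e+O(\sqrt\eta/\ell).$$
Since $\mathcal C_y$ is closed,
$$\sum_{\mathcal C_y}\operatorname{Im}\big(\bar f(x)f(x')\big)=\sum_{\mathcal C_y}\operatorname{Im}\Big(\overline{(f(x)-F(y))}\,(f(x')-F(y))\Big).$$
By (9), these terms contribute $O(\eta)$ in total. Applying (9) to the remaining terms as well, we get
$$s\sum_x\chi m|f|^2=\kappa v\sum_y\chi|F|^2+O(\eta+\sqrt\eta/\ell).\tag{10}$$
Taking $\chi=1$ and $\ell=\infty$ shows that $|s|\asymp|\kappa|$, because $\eta\le2c_0|\kappa|$. Now apply (9) to the left side of (10), at a cost $O(|s|\sqrt\eta)=O(\eta)$. This gives
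$$\sum_y\chi(y)\big(sNm(y)-\kappa v\big)|F(y)|^2=O(\eta+\sqrt\eta/\ell).\tag{11}$$

**Part 3: one binary digit violates the balance.** Let $\ell=2^j$ satisfy $|\kappa|^{-1/2}\le\ell<2|\kappa|^{-1/2}$. Then $\ell\ge1$. On a torus $2\ell$ divides $M$, because $|\kappa|\ge2\pi/M$. Define
$$\chi(y)=-\frac{\min\{y+\frac12,\ \ell-y-\frac12\}}\ell\quad(0\le y<\ell),\qquad\chi(y+\ell)=-\chi(y).$$
Divide the $y$-axis into the blocks $[2r\ell,2(r+1)\ell)$. In the first half of a block, adding $\ell$ changes only digit $j$, so $m(y+\ell)-m(y)=\ell^{-1/2}$. On every block, therefore,
$$\sum\chi=0,\qquad\sum\chi m\ge\ell^{1/2}/4.$$

In (11), replace $|F|^2$ by its average over each block. By (9), this changes $|F|^2$ by $O(\ell\sqrt\eta)$ in $\ell^1$-norm, and it changes the sum by $O(|\kappa|\ell\sqrt\eta)$. After the replacement, the sum has modulus at least $|s|N\ell^{-1/2}\sum|F|^2/8$. Hence
$$|\kappa|\ell^{-1/2}\le C\big(|\kappa|\ell\sqrt\eta+\eta+\sqrt\eta/\ell\big).$$
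The left side is at least $|\kappa|^{5/4}/\sqrt2$. The right side is $O(\sqrt{c_0}\,|\kappa|^{5/4})$. For small $c_0$ this is a contradiction. ∎

#### 5.2.2 Error analysis

The next two propositions are the main results.

**Proposition 8.** *Suppose (C1) and (C3) hold.*

1. *Algorithm 1 with the weights (6) satisfies, for all $i$ and $k$,*
$$\operatorname{err}_i(k)\le C\nu\ \text{ on }\mathcal G,\qquad\operatorname{err}_i(k)\le C\nu(1+k/n)\ \text{ on its tori.}$$
*The constant depends only on $\mathcal G$.*
2. *Under (C2), every estimator on a torus that uses the first $k\ge1$ rounds has $\operatorname{err}_i(k)\ge c\min\{1,\nu(1+k/n)\}$.*
3. *Under (C2), Algorithm 1 on $\mathcal G$ with any symmetric weight matrix, or any weight matrix invariant under a finite-index subgroup of $\mathbb Z^2$, has $\sup_{i,k}\operatorname{err}_i(k)\ge c$, however small the noise is.*

*Proof:* **Part 1.** We let $M=\infty$ stand for $\mathcal G$ itself. Fix $i$, and let $\hat q_t(\kappa)$ be the Fourier transform in $z$ of $q_t=p_t/m$. Then $\hat q_t(\kappa)=(P^*_\kappa)^t\hat q_0(\kappa)$. Pointwise we have $|\hat q_t(\kappa)|\le\hat q_t(0)$. Lemma 4 on the cylinder, with $D=1$, therefore gives
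$$\|\hat q_t(\kappa)\|_m^2\le C\big((t+1)^{-1/2}+1/M\big).\tag{12}$$

For $\kappa\ne0$ put $\psi=c_0|\kappa|^{3/2}$. Lemma 7 and the resolvent identity imply, for $|\zeta|=1$,
$$\|(\zeta-P^*_\kappa)^{-1}f\|_m\le2\,\|((1+\psi)\zeta-P^*_\kappa)^{-1}f\|_m.$$
Square this inequality, integrate over $\zeta$, and use Parseval's identity and (12). The result is
$$\sum_{t\ge0}\|\hat q_t(\kappa)\|_m^2\le4\sum_{t\ge0}\frac{\|\hat q_t(\kappa)\|_m^2}{(1+\psi)^{2t}}\le C\Big(|\kappa|^{-3/4}+\frac{|\kappa|^{-3/2}}M\Big).\tag{13}$$

For $M=\infty$ the right side is integrable in $\kappa$. Plancherel's theorem then gives $\sum_t\|p_t\|^2\le C$, uniformly in $i$.

On a torus, the integral becomes $1/M$ times a sum over $\kappa$. The nonzero frequencies contribute $O(1)$ by (13). Up to time $k$, the zero frequency contributes $O(\sqrt k/M+k/M^2)$ by (12). Thus $\sum_{t<k}\|p_t\|^2\le C(1+k/n)$. In both cases we finish by applying (5) and Proposition 5 to the first $k$ layers.

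**Part 2.** Apply Lemma 6 to the first $k$ layers. The indicator of $(i,k)$ has $H\le\Delta+1$, and the function $h(j,s)=s/k$ has $H\le(\Delta+1)n/k$. Then use (2).

**Part 3.** By (5) and Proposition 5, it suffices to find a node $i$ with $\sum_t\|p_t\|^2=\infty$.

If $P$ is symmetric, its walk has conductances at most $1$ on a graph of quadratic growth. It is therefore recurrent, by the Nash-Williams criterion. Since $\|p_t\|^2=P^{2t}_{ii}\ge P^{2t+1}_{ii}$, the sum diverges.

If $P$ is periodic, start in a closed class of the finite quotient chain. The displacement after $t$ steps has variance $O(t)$. Half of the mass of $p_t$ thus lies on $O(t)$ nodes, and $\|p_t\|^2\ge c/t$. ∎

**Proposition 9.** *Suppose (C4) holds.*

1. *If the volume growth of $\mathcal G$ is superlinear, there is a weight matrix for which Algorithm 1 satisfies (P), for every $d$ and all noise obeying (C1).*
2. *Otherwise, under (C2) with any fixed $\beta$, all estimators based on the first $k$ rounds satisfy $\liminf_{k\to\infty}\operatorname{err}_i(k)\ge2$.*

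*Proof:* We go through the cases of Lemma 3. Quadratic growth is covered by Proposition 8.

For at least cubic growth, take $P=I-L/(2\Delta)$ with unit edge weights. Lemma 4 with $m=1$ and $D=3$ shows that $\sum_t\|p_t\|^2$ is bounded. Then (5) and Proposition 5 give (P).

For at most linear growth, let $r$ be the distance from $(i,k)$ within the first $k$ layers, and put
$$h=\Big(1-\frac{\log(1+r)}{\log(1+k)}\Big)_+.$$
This function vanishes on layer zero. There are $O(r^2)$ edges within distance $r$, so each dyadic shell contributes $O(1/\log^2(1+k))$ to $H$. Hence $H=O(1/\log(1+k))$, and Lemma 6 applies. ∎

**Remark 10** *(coherence).* Consider $x(k+1)=Px(k)+w(k)$ on a torus, with the weights (6) and white noise $w$ of unit variance. Let $\pi$ be the stationary distribution. The steady-state variance of $x_i-\pi x$ is $\sum_t\|p_t-\pi\|^2$, and this is bounded independently of $n$. Indeed, (13) handles the nonzero frequencies. For the zero frequency, use (12) until time $M^2$. From then on, (1) and the Poincaré inequality on the cylinder give decay by a factor $1-c/M^2$ per step. Spatially invariant weights give order $\log n$ instead [2].

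**Remark 11** *(irregular networks).* Suppose each point of $\mathbb Z^2$ is assigned a host in $\mathcal G$, and each node hosts at most $r$ points. Suppose also that the hosts of adjacent points are joined in both directions by directed paths of length at most $r$, and that every node has such a path to a host.

One round of the grid example can then be simulated in $r$ rounds by forwarding matrices along these paths. Each edge of the layered graph serves boundedly many simulated edges, so $K$ stays finite. Hence (P) holds under (C1), with a bounded number of registers per node.

## 6 Acyclic graphs

A general graph has no parallel lines along which to vary the speed. We instead give each agent several registers that advance at different speeds.

### 6.1 The algorithm

For $l\ge1$, let $n_l$ be the power of two with $(l+1)^2\le n_l<2(l+1)^2$. Since $\sum_l1/n_l<1$, we can choose greedily pairwise disjoint residue classes $A_l$ modulo $n_l$. Put
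$$T_0=4,\qquad T_l=2n_l^2T_{l-1},\qquad B_l=T_{l-1}/n_l.$$
The $B_l$ are powers of two, and $B_1=1$. From $n_l\le4^l$ and $n_{l+1}\le4n_l$ we get
$$B_{l+1}\ge8B_l,\qquad\log_2B_l\le2n_l,\qquad T_{l+1}\le Cl^{10}B_l.\tag{14}$$

An *$l$-epoch* is a set of rounds $\{jT_l+1,\dots,(j+1)T_l\}$ with $j\ge1$. It consists of $2n_l^2$ *turns* of length $T_{l-1}$. Each turn contains $B_l$ rounds of $A_l$. For $l\ge2$, each turn is an $(l-1)$-epoch.

All agents follow the same schedule. In round $k$, a register $x$ either *moves* or *waits*:
$$x_i\leftarrow\sum_jP_{ij}R_{ij}(k)x_j\qquad\text{or}\qquad x_i\leftarrow R_{ii}(k)x_i.$$

---
**Algorithm 2** Averaging over delays

**Inputs:** a graph $\mathcal G$, a weight matrix $P$, and the measurements $R_{ij}(k)$.

**Outputs:** $\hat R_i(k)^T$, the projection of the main register after round $k$.

**Initialization:** there is one main register, equal to $R_i(0)^T$. It has level $\infty$ and always waits.

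**Iteration,** for every $l$ and every $l$-epoch:

1. Divide the registers of level greater than $l$ into $n_l$ groups whose sizes differ by at most one. Assign a separate turn to each pair (group, $b$) with $0\le b<\log_2B_l$.
2. At the start of that turn, make a copy of each register in the group. The copies have level $l$.
3. During the turn, a copy moves when its original moves, and also in the first $2^b$ rounds of $A_l$. Otherwise it waits.
4. At the end of the turn, replace each original by the average of itself and its copy, and delete the copy.

Between two rounds, the averaging is done first, from low levels to high. The copying follows, from high levels to low.

---

There are enough turns by (14). The set of registers of level greater than $l$ does not change during an $l$-epoch, and these registers wait in all rounds of $A_l$. Only $J=O(\log k)$ levels are in use by round $k$. The number of registers is then at most $(J+1)\prod_l(1+1/n_l)\le3(J+1)$.

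### 6.2 Analysis

The relevant quantity is
$$g(t)=\sup_{i,j}\sum_{s\ge t}P^s_{ij}.$$

#### 6.2.1 Some properties of $g$

**Lemma 12.** *Suppose (C5) holds, and let $P_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$. Suppose $|\partial S|\ge\Phi(|S|)$ for all finite nonempty $S$, where $\Phi$ is positive and nondecreasing. Then, for all $i,j$ and $t\ge1$,*
$$\sum_{s=t}^{2t}P^s_{ij}\le C\max\big\{t^{-1/4},\ 1/\Phi(\lfloor t^{1/4}\rfloor)\big\}.$$

*Proof:* Fix $i$. Let $w_s$ increase linearly from $0$ to $1$ on $[0,t]$, equal $1$ on $[t,2t]$, decrease linearly to $0$ on $[2t,3t]$, and vanish elsewhere. Put
$$F(j)=\frac1{|\mathcal N_j|}\sum_sw_sp_s(j),\qquad\lambda=\max F.$$
The sum in the lemma is at most $\Delta\lambda$, so we may assume $\lambda\ge4t^{-1/4}$. The function $F$ has finite support, and $\sum F\le2t$. Define
$$\sigma(j)=|\mathcal N_j|F(j)-\sum_{(j',j)\in\mathcal E}F(j')=\sum_s(w_s-w_{s-1})p_s(j).$$
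The walk visits each node at most once, so $|\sigma|\le1/t$. Also $\sum|\sigma|\le2$. Since in-degrees do not exceed out-degrees,
$$\sum_{(j',j)\in\mathcal E}(F(j')-F(j))^2\le2\sum_jF(j)\sigma(j)\le4\lambda.\tag{15}$$

For the same reason, every $j$ with $F(j)>1/t$ has a predecessor $j'$ with $F(j')\ge F(j)-1/t$. Follow predecessors from a maximizer of $F$. By acyclicity, this yields at least $\lambda t/2$ distinct nodes with $F\ge\lambda/2$.

At most $16\Delta t/\lambda$ edges touch $\{F>\lambda/4\}$. By (15) and Cauchy–Schwarz, the total variation of $F$ over these edges is at most $8\sqrt{\Delta t}$. Averaging over $u\in(\lambda/4,\lambda/2)$ therefore gives a set $S=\{F>u\}$ with
$$|S|\ge\lambda t/2,\qquad|\partial S|\le32\sqrt{\Delta t}/\lambda.$$

Order $\mathcal V$ so that all edges point forward. Cut $S$ into $q=\lceil\sqrt t\rceil$ consecutive pieces, each of size at least $\lfloor\lambda t/(2q)\rfloor\ge\lfloor t^{1/4}\rfloor$. The walk crosses each cut of the order at most once, and it uses each edge with tail in $S$ with probability greater than $u$. So at most $4/\lambda$ such edges cross each cut. Summing the boundaries of the pieces gives
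$$q\,\Phi(\lfloor t^{1/4}\rfloor)\le|\partial S|+8q/\lambda\le Cq/\lambda.\qquad∎$$

#### 6.2.2 Error analysis

**Lemma 13.** *For any graph and any weight matrix, Algorithm 2 has*
$$K\le C+C\sum_{u\ge0}\frac{g(u)\log^{10}(u+2)}{u+1}.$$

*Proof:* The law of the walk in Section 4.1 is given by the coefficients of the algorithm with all measurements replaced by the identity. These coefficients are polynomials in $P$ with nonnegative coefficients.

Consider an $l$-epoch and a register of level greater than $l$ that moves $a$ times during it. We claim that the epoch multiplies this register by $P^a\Psi_l(P)$, where $\Psi_0=1$ and
$$\Psi_l=\Psi_{l-1}^{2n_l^2}\,U_l,\qquad U_l(P)=\prod_{b<\log_2B_l}\frac{I+P^{2^b}}2=\frac1{B_l}\sum_{u<B_l}P^u.$$
Indeed, by induction each turn contributes the factor $\Psi_{l-1}(P)$ to the register and to its copy, apart from their moves. The copy makes $2^b$ additional moves, so the averaging contributes $(I+P^{2^b})/2$. This proves the claim.

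Now fix a register of agent $i$ at time $k$, and a round $s=k-t\ge1$. If $t\ge2T_l$, the rounds $s+1,\dots,k$ contain an $l$-epoch. The factor $U_l(P)$ is common to all registers that enter this epoch. So the law $\mu$ of the walk's node in layer $s$ is a convex combination of vectors $B_l^{-1}\sum_{u<B_l}p_{a+u}$ with $a\ge0$. Each such vector has squared norm at most
$$\frac2{B_l^2}\sum_{u<B_l}\Big\langle p_{a+u},\sum_{u'\ge u}p_{a+u'}\Big\rangle\le\frac2{B_l^2}\sum_{u<B_l}g(u).$$

The edges of round $s$ contribute at most $\|\mu\|^2\le1$ to the collision number. Using the last display for $2T_l\le t<2T_{l+1}$, and then (14), we get
$$K\le2T_1+\sum_l\frac{4T_{l+1}}{B_l^2}\sum_{u<B_l}g(u)\le C+C\sum_ug(u)\sum_{l:B_l>u}\frac{l^{10}}{B_l}.$$
Since $B_{l+1}\ge8B_l$, the inner sum is $O(\log^{10}(u+2)/(u+1))$. ∎

**Proposition 14.** *Suppose (C1), (C5) and (C6) hold. Then Algorithm 2, with $P_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, satisfies (P). The constant depends only on $\Delta$ and the constant in (C6). In round $k\ge2$, each agent stores and transmits $O(\log k)$ matrices.*

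*Proof:* Acyclicity gives $g\le1$. Apply Lemma 12 to the windows $[2^rt,2^{r+1}t]$ and sum over $r\ge0$. Under (C6) this gives $g(t)\le C\log^{-12}(t+2)$. The series in Lemma 13 therefore converges, and Proposition 5 applies. ∎

In particular, every isoperimetric dimension $D>1$ is covered. Some condition of this kind is necessary, because the directed line satisfies (C5) and falls under part 2 of Proposition 9.

## 7 Conclusion

For balanced vertex-transitive graphs and $d\geq2$, initially aligned frames can be kept synchronized under independent isotropic noise exactly when the growth is superlinear. Static averaging then suffices. In two dimensions its weights must be both asymmetric and aperiodic, and step sizes read from the binary digits of one coordinate work. For acyclic graphs with in-degrees at most out-degrees, logarithmically many registers suffice under a polylogarithmic isoperimetric inequality.

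We have not characterized all graphs. In particular, symmetric graphs of isoperimetric dimension between one and two are not settled here, and the exponent $13$ in (C6) has not been optimized.

## References

[1] J. Thunberg, F. Bernard, J. Gonçalves. Distributed methods for synchronization of orthogonal matrices over graphs. arXiv:1701.07248, 2017.

[2] B. Bamieh, M. Jovanović, P. Mitra, S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Automat. Control* 57, 2012.

[3] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh. On fundamental limitations of dynamic feedback control in regular large-scale networks. *IEEE Trans. Automat. Control* 64, 2019.

[4] F. Lin, M. Fardad, M. Jovanović. Optimal control of vehicular formations with nearest neighbor interactions. *IEEE Trans. Automat. Control* 57, 2012.

[5] P. Barooah, J. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine* 27, 2007.

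[6] N. Boumal, A. Singer, P.-A. Absil, V. Blondel. Cramér–Rao bounds for synchronization of rotations. *Information and Inference* 3, 2014.

[7] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561, 2017.

[8] C. Garban, T. Spencer. Continuous symmetry breaking along the Nishimori line. *J. Math. Phys.* 63, 2022.

[9] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.* 26, 1998.

[10] O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* 26, 1998.

[11] A. Makur, E. Mossel, Y. Polyanskiy. Broadcasting on two-dimensional regular grids. *IEEE Trans. Inform. Theory* 68, 2022.

[12] P. Jiradilok, E. Mossel. Gaussian broadcast on grids. arXiv preprint, 2024.

[13] E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123, 1989.

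[14] G. Matheron, G. de Marsily. Is transport in porous media always diffusive? A counterexample. *Water Resources Research* 16, 1980.

[15] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.* 64, 2021.

[16] M. Colombo, M. Coti Zelati, K. Widmayer. Mixing and diffusion for rough shear flows. *Ars Inveniendi Analytica*, 2021.

[17] H. Nakano, Y. Minami, S. Sasa. Long-range phase order in two dimensions under shear flow. *Phys. Rev. Lett.* 126, 2021.

[18] W. Woess. *Random Walks on Infinite Graphs and Groups.* Cambridge University Press, 2000.

[19] N. Seifter, V. Trofimov. Automorphism groups of graphs with quadratic growth. *J. Combin. Theory Ser. B* 71, 1997.
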